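\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Conv}{Conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lsub}{\ell_{\mathrm{sub}}}
\newcommand{\lplf}{\ell_{\mathrm{plf}}}

\title[Margin-Free Exact Inverse Optimization of MILPs]{Exact Data-Driven Inverse Optimization of MILPs\\ in an Optimal, Margin-Free Number of Iterations}
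\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a data-driven inverse optimization problem (DDIOP), one looks for objective weights under which observed decisions are optimal. For mixed integer linear programs (MILPs), Kitaoka showed that gradient-based methods find such weights in finitely many iterations if the observed features are unique optima. That bound depends on a margin, which can be arbitrarily small for problems of fixed size. In this paper we remove both the margin and the uniqueness assumption. Suppose that the forward problems have $d$ features and, in total, $\nu$ variables and constraints and $p$ nonzero coefficients, which may be arbitrary real numbers. We give a deterministic gradient-based method that reaches an exact minimizer of the suboptimality loss in $O(dp\nu/\log d)$ iterations, even if the data are noisy. We prove a matching lower bound for all gradient-based methods, including randomized ones. The upper bound comes from a halving argument over a continuum of forward problems, with a Hilbert function in the role of cardinality. The results concern the number of iterations; the update rule is not computationally efficient.
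\end{abstract}

\maketitle

\section{Introduction}

Inverse optimization asks which objective function would have produced a given collection of decisions \cite{AO01,CMZ}. We study it for objectives that are linear in known features. A state $s$ determines a feasible region $X(s)$, a map $f$ assigns $d\ge2$ features to each decision, and the weights range over a nonempty compact convex set $\Theta\subset\R^d$. A forward solver returns
\[
 x^*(\theta,s)\in\argmax_{x\in X(s)}\theta^\top f(x,s),
 \qquad a^*(\theta,s)=f(x^*(\theta,s),s).
\]
Given states $s^{(n)}$ and decisions $x^{(n)}\in X(s^{(n)})$, the data-driven inverse optimization problem (DDIOP) asks for $\theta\in\Theta$ such that
\begin{equation}\label{eq:iop}
 x^{(n)}\in\argmax_{x\in X(s^{(n)})}\theta^\top f(x,s^{(n)})\qquad(n=1,\dots,N).
\end{equation}
Write $a^{(n)}=f(x^{(n)},s^{(n)})$ and
\begin{gather*}
 g(\theta)=\frac1N\sum_{n=1}^N\bigl(a^*(\theta,s^{(n)})-a^{(n)}\bigr),
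 \qquad \lsub(\theta)=\theta^\top g(\theta),\\
 \lplf(\theta)=\frac1N\sum_{n=1}^N\bigl\|a^*(\theta,s^{(n)})-a^{(n)}\bigr\|^2 .
\end{gather*}
The suboptimality loss $\lsub$ \cite{MSHK18} is convex and nonnegative, has $g(\theta)$ as a subgradient, and vanishes exactly at the solutions of \eqref{eq:iop}. The prediction loss of features (PLF) $\lplf$ vanishes when the solver reproduces every observed feature vector.

Kitaoka \cite[Theorem 4.3]{Kit24} proved the following for mixed integer linear programs (MILPs). Suppose that some $\theta^*\in\Theta$ makes each $a^{(n)}$ the unique optimal feature vector. Then a gradient-based method that reaches accuracy $\varepsilon$ on Lipschitz convex functions in $Q(\varepsilon)$ iterations reaches $\lsub=0$ in $Q(\gamma)$ iterations. Here $\gamma$ is the margin
\[
 \gamma=\max_{\theta\in\Theta}\ \min_{(a^n)_n\ne(a^{(n)})_n}\ \frac1N\sum_{n=1}^N\theta^\top(a^{(n)}-a^n),
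\]
where $a^n$ runs over the vertices of $\Conv f(X(s^{(n)}),s^{(n)})$. Projected subgradient descent thus takes $O(\gamma^{-2})$ iterations, and the center-of-gravity method takes $O(d\log(1/\gamma))$.

For integer features, $\gamma$ has since been bounded below in terms of their ranges \cite{Kit26a}. For general MILPs, the size of the problem gives no control over $\gamma$: it can be arbitrarily small with two features and three feasible points (Example~\ref{ex:small}). This raises the question of whether the number of iterations must depend on the numerical data at all. We show that it need not, and we determine its worst-case order as a function of the size.

\subsection*{Contributions}
Let $\nu$ be the total number of variables and constraints in mixed binary descriptions of the forward problems, and let $p$ be the total number of nonzero coefficients.
\begin{itemize}
\item We give a deterministic gradient-based method that attains $\min_\Theta\lsub$ in $O(dp\nu/\log d)$ iterations, for arbitrary real coefficients and arbitrary tie-breaking by the solver (Theorem~\ref{thm:main}). It needs neither uniqueness nor consistency of the data. Under uniqueness it also attains $\lplf=0$.
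\item We show that $\Omega(dp\nu/\log d)$ iterations are necessary, even for randomized methods and under uniqueness (Theorem~\ref{thm:lower}). The order is therefore optimal in all three parameters.
\item The upper bound follows from a general result on convex piecewise-linear functions whose pieces depend rationally on unknown real parameters (Theorem~\ref{thm:general}). The number of pieces enters only through its logarithm.
\item For consistent data and access to individual samples, we reduce the dependence on $N$ to a logarithmic factor (Theorem~\ref{thm:samples}).
\end{itemize}

Related work is discussed in \S\ref{sec:related}. The setting and the algorithm are in \S\ref{sec:setup}, the results in \S\ref{sec:main}, and a comparison with known bounds in \S\ref{sec:table}. After an overview in \S\ref{sec:overview}, we give the proofs in \S\S\ref{sec:lemmas}--\ref{sec:samples}, and we conclude in \S\ref{sec:conclusion}.

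\section{Related Work}\label{sec:related}

\paragraph{\textbf{Finite-step attainment under a margin.}}
The closest work is \cite{Kit24} and its two sequels. In \cite{Kit26a}, lower bounds on $\gamma$ for integer programs give explicit iteration bounds, which are exponential in $d$ in general. In \cite{Kit26b}, the online Newton step is shown to make $O((d/\gamma)\log(1/\gamma))$ mistakes. All three papers assume uniqueness. For online inverse linear optimization, regret $O(d)$ \cite{Cai26} and $O(\sqrt d)$ \cite{Sak26,Gup26} is now known without a margin. Bounded regret does not bound the time until the loss is exactly zero.

\paragraph{\textbf{Exact solutions from oracles.}}
The cutting-plane algorithm of Wang \cite{Wan09} for inverse MILP (see also \cite{BR21}) generates a new vertex in each iteration. Its iteration bound is free of numerical data but exponential in $\nu$. For rational data, the ellipsoid method gives a bound polynomial in the encoding length \cite{GLS88}. For real data, Dadush, V\'egh and Zambelli \cite{DVZ} solve linear programs exactly with $O(d^2\log(d/\delta))$ separation calls, where $\delta$ is a condition number. They also show that no bound in terms of $d$ alone is possible. Decision trees of depth independent of the numerical input are known for locating a point in an arrangement of hypersurfaces \cite{Gri00}. Such trees test polynomials of their own choice on the input, whereas our method sees only the solver's answers.

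\paragraph{\textbf{Query learning and the polynomial method.}}
Our algorithm is a form of halving \cite{Lit88}. Testing a majority prediction on a short certificate, and saving the logarithm of the certificate size, are ideas of Moshkov \cite{Mos83} and Heged\H{u}s \cite{Heg95} for finite classes. Measuring a set by its Hilbert function is common in the polynomial method (e.g., \cite{NW15}), and Lemma~\ref{lem:split} is a version of the zero-pattern argument of R\'onyai, Babai and Ganapathy \cite{RBG01}. Families of zero sets are known to have finite Littlestone dimension \cite{GKNS}. Our lower bound uses nested scales, as in \cite{NY83}, and the bit-extraction technique from the VC theory of neural networks \cite{BHLM19}.

\paragraph{\textbf{Positioning of this paper.}}
We keep the class of update rules and the cost measure of \cite{Kit24}. To our knowledge, no earlier iteration bound in this model is polynomial in the numbers of variables and constraints alone. The main new step is to choose a finite set of candidate problems on which halving makes progress for all candidates. The treatment of the PLF uses the device of \cite{Kit24} of deleting the flat piece of the loss.

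\section{Problem Setup and Algorithms}\label{sec:setup}

Norms are Euclidean, $\log$ is the natural logarithm, and implied constants are absolute. Put $F^{(n)}=f(X(s^{(n)}),s^{(n)})$.

\begin{assumption}\label{as:size}
For each $n$ there is a system $A_ny+A_n'z\le b_n$ in a real vector $y$ and a binary vector $z$, with real coefficients and a bounded solution set, whose projection onto the first $d$ coordinates of $y$ is $F^{(n)}$. Summed over all $n$, the number of variables plus the number of inequalities is at most $\nu$, and the number of nonzero entries of $(A_n,A_n',b_n)$ is at most $p$.
\end{assumption}

We then say that the instance has \emph{size} $(\nu,p)$. We have $d\le\nu$, and boundedness gives $d\le p$. One can always take $p\le\nu^2$. In the setting of \cite{Kit24} each $F^{(n)}$ is a finite union of polytopes, so it has such a description. A general integer variable with $U$ possible values adds $O(\log U)$ to $\nu$ and $p$ by binary expansion.

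The next assumption is the uniqueness condition of \cite{Kit24}. Our upper bounds use it only for the PLF.

\begin{assumption}\label{as:unique}
There is $\theta^*\in\Theta$ such that, for each $n$, the point $a^{(n)}$ is the only maximizer of $\theta^{*\top}a$ over $a\in F^{(n)}$.
\end{assumption}

As in \cite[Assumption 4.1]{Kit24}, a \emph{gradient-based method} selects each iterate $\theta^t\in\Theta$ as a function of the earlier iterates and their subgradients $g(\theta^1),\dots,g(\theta^{t-1})$. We also call $\theta^t$ a \emph{query} and $g(\theta^t)$ its \emph{answer}. The method may depend on $\Theta,N,\nu,p$, but it has no other information about the instance. We fix a reference point $\theta^0\in\R^d$, for example a prior estimate of the weights.

\begin{example}\label{ex:small}
Let $\Delta^{d-1}$ be the probability simplex, $e_i$ the unit vectors, and $\one$ the all-ones vector. Take $\Theta=\Delta^1$, $N=1$, $a^{(1)}=0$ and
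\[
 F^{(1)}=\{0,\ e_1-(w+\eta)\one,\ e_2-(1-w+\eta)\one\},\qquad 0<w<1,\quad\eta\ge0 .
\]
Then $\lsub(\theta)=\max(0,|\theta_1-w|-\eta)$. The size is constant, while $\gamma=\eta$ for $\eta>0$. For $\eta=0$, Assumption~\ref{as:unique} fails and the only solution has $\theta_1=w$, which may be irrational.
\end{example}

For a finite nonempty set $G\subset\R^d$, let $\ell_G(\theta)=\max_{g\in G}\theta^\top g$, and let $\theta_G$ be the point of $\argmin_\Theta\ell_G$ nearest to $\theta^0$. The algorithm works with the following families of such sets.

\begin{definition}\label{def:family}
Let $M,K,D,r$ be positive integers. An \emph{$(M,K,D,r)$-family} has at most $M$ \emph{types}. Each type $j$ has between $1$ and $K$ pairs $(u_{ji},q_{ji})$, where $q_{ji}$ and the $d$ components of $u_{ji}$ are polynomials of degree at most $D$ in $w\in\R^r$. The set of \emph{candidates} is
\[
 \Omega=\{(j,w): q_{ji}(w)\ne0\text{ for all }i\},
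\]
and the candidate $\omega=(j,w)$ represents the set $G(\omega)=\{u_{ji}(w)/q_{ji}(w)\}_i\subset\R^d$.
\end{definition}

\begin{proposition}\label{prop:milp}
For given $d,N,\nu,p$ there are two $(2^{O(p\nu)},2^\nu,\nu,p+d)$-families with the following property. For every instance satisfying Assumption~\ref{as:size}, the set
\[
 Z=\Bigl\{\frac1N\sum_{n=1}^N(a^n-a^{(n)}) : a^n\in F^{(n)}\Bigr\}
\]
has a finite subset $G$ such that $\Conv G=\Conv Z$, the first family represents $G$, and the second represents $G\setminus\{0\}$ unless this set is empty. In particular $\lsub=\ell_G$.
\end{proposition}

The proof is in \S\ref{sec:milp}. Now fix an $(M,K,D,r)$-family. Projecting each $u_{ji}$ orthogonally onto the linear span of $\Theta$ changes no function $\ell_{G(\omega)}$ on $\Theta$. In describing and analyzing the algorithm, we therefore assume that every $G(\omega)$ lies in this span. Put
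\[
 \alpha=\frac1{2\sqrt d},\qquad m=\lfloor K/\alpha\rfloor+d+3 .
\]
A \emph{test} is a condition on $\omega$ of one of two forms: ``$g\in G(\omega)$'' for a fixed $g$, or ``$\theta^\top g=v$ for some $g\in G(\omega)$'' for fixed $\theta$ and $v$. A subset $S'$ of $S\subset\Omega$ is \emph{simple} if there are at most $m$ tests whose outcomes determine, for $\omega\in S$, whether $\omega\in S'$.

\begin{proposition}\label{prop:committee}
There is a function $h$ from subsets of $\Omega$ to nonnegative integers, positive on nonempty sets, such that the following hold.
(A) $h(\Omega)\le M(dKD)^{O(r)}$.
(B) Every nonempty $S\subset\Omega$ has a subset $C$ with $|C|=h(S)$ such that
\[
 h(S')\le|C\cap S'|+\tfrac\alpha2|C|\qquad\text{for every simple }S'\subset S .
\]
\end{proposition}

The proof is in \S\ref{sec:committee}. We call $C$ a \emph{committee} for $S$. Given $C$, we use the following terms.
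\begin{itemize}
\item The \emph{frequency} of $g\in\R^d$ is the fraction of $\omega\in C$ with $g\in G(\omega)$. Let $P$ be the set of vectors of frequency greater than $\alpha$. The frequencies sum to at most $K$, so $|P|\le K/\alpha$.
\item A point $\theta\in\Theta$ is \emph{generic} if $g\mapsto\theta^\top g$ is injective on $\bigcup_{\omega\in C}G(\omega)$. Generic points are dense in $\Theta$. Indeed, a nonzero vector in the span of the convex set $\Theta$ is orthogonal only to a closed, nowhere dense subset of $\Theta$, and there are finitely many differences to consider.
\item A vector $g\in P$ is \emph{exposed} if $\theta^\top g=\ell_P(\theta)$ at some generic point. We fix such a point and call it $\theta[g]$.
\end{itemize}

\begin{lemma}\label{lem:helly}
If $P\ne\emptyset$, there is a set $B$ of at most $d+1$ exposed vectors such that every finite $G\supset B$ with $\ell_G(\theta_P)\le\ell_P(\theta_P)$ satisfies $\theta_G=\theta_P$.
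\end{lemma}

The proof is in \S\ref{sec:general}. The method is Algorithm~\ref{alg:main}. The \emph{value} of a query $\theta$ with answer $\hat g$ is $v=\theta^\top\hat g$, so only iterates and subgradients are used. All choices are fixed as functions of the history. If $S$ becomes empty, the method queries a fixed point of $\Theta$ from then on.

\begin{algorithm}[ht]
\caption{Exact minimization by committees}\label{alg:main}
\begin{algorithmic}[1]
\STATE $S\leftarrow\Omega$
\WHILE{$S\ne\emptyset$}
 \STATE Choose a committee $C$ for $S$ and form $P$
 \IF{$P=\emptyset$}
  \STATE Query a generic point
 \ELSIF{some exposed $g$ has frequency at most $1-\alpha$}
  \STATE Query $\theta[g]$ for one such $g$
 \ELSE
  \STATE Take $B$ from Lemma~\ref{lem:helly} and query $\theta[g]$ for each $g\in B$
  \STATE Query $\theta_P$ and let $\hat g$ be the answer
  \IF{$\theta_P^\top\hat g>\ell_P(\theta_P)$}
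   \STATE Query a generic $\theta'$ with $\theta'^\top\hat g>\ell_P(\theta')$ (one exists by density)
  \ELSE
   \STATE Delete from $S$ every $\omega$ with $B\subset G(\omega)$\label{line:solved}
  \ENDIF
 \ENDIF
 \STATE For each query $\theta$ of this round, with value $v$, keep only those $\omega\in S$ for which $\theta^\top g=v$ for some $g\in G(\omega)$ and $\theta^\top g\le v$ for all $g\in P\cap G(\omega)$\label{line:filter}
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

\subsection{Margin-free exact solvability of the DDIOP for MILPs}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_1$ such that, for all $\Theta,\theta^0,N,\nu,p$, some deterministic gradient-based method has the following properties. Let the instance satisfy Assumption~\ref{as:size}, let the solver break ties arbitrarily, and let
\[
 T\ge c_1\frac{d\,p\,\nu}{\log d}.
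\]
\begin{itemize}
\item[(A)] We have $\min_{t\le T}\lsub(\theta^t)=\min_\Theta\lsub$. More precisely, the minimizer nearest to $\theta^0$ is among $\theta^1,\dots,\theta^T$. In particular, \eqref{eq:iop} is solved exactly whenever it has a solution.
\item[(B)] If Assumption~\ref{as:unique} also holds, then $\lplf(\theta^t)=0$ for some $t\le T$.
\end{itemize}
\end{theorem}

The proof is in \S\ref{sec:lemmas}. When the margin is large, the bound $Q(\gamma)$ of \cite{Kit24} can be smaller than ours. One method achieves both.

\begin{corollary}\label{cor:both}
Let $Q$ be the rate of any method covered by \cite[Theorem 4.3]{Kit24}. Under Assumptions~\ref{as:size} and~\ref{as:unique}, a gradient-based method solves \eqref{eq:iop} within $O(\min\{1+Q(\gamma),\,dp\nu/\log d\})$ iterations.
\end{corollary}

\begin{proof}
Run the given method at odd iterations and that of Theorem~\ref{thm:main} at even iterations.
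\end{proof}

\begin{remark}\label{rem:cost}
Theorem~\ref{thm:main} counts iterations, that is, rounds of forward solves. It makes no claim about projected subgradient descent. It also does not bound the work between iterations, and our committees can be exponentially large.
\end{remark}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There are absolute constants $c_2,c_3>0$ such that the following holds. Let $d\ge2$, $\nu\ge c_2d$, $\nu\le p\le\nu^2$, $\Theta=\Delta^{d-1}$ and $N=1$. For every gradient-based method, possibly randomized, there are an instance of size $(\nu,p)$ with rational coefficients that satisfies Assumption~\ref{as:unique}, and a deterministic solver, such that
\[
 \mathbb{E}\bigl[\inf\{t:\lsub(\theta^t)=0\}\bigr]\ge c_3\frac{d\,p\,\nu}{\log d}.
\]
\end{theorem}

The proof is in \S\ref{sec:lower}. With no restriction on sparsity and $\nu\ge c_2d$, the two theorems show that the optimal number of iterations is of order $d\nu^3/\log d$.

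\subsection{Extension: logarithmic dependence on the number of samples}

The parameters $\nu$ and $p$ are sums over the samples. For large $N$ it pays to use the individual vectors $a^*(\theta,s^{(n)})-a^{(n)}$ instead of their average.

\begin{theorem}\label{thm:samples}
Suppose that each sample on its own has size $(\nu_0,p_0)$ and that \eqref{eq:iop} has a solution. A randomized method that sees the individual vectors returns, with probability one, the solution nearest to $\theta^0$. In expectation it uses $O(d\log(2N))$ iterations that solve all $N$ forward problems, and $O(d^4p_0\nu_0\log(2N)/\log d)$ iterations that solve at most $6d^2$ of them.
\end{theorem}

The proof, in \S\ref{sec:samples}, uses Algorithm~\ref{alg:main} inside Clarkson's reweighting scheme \cite{Cla95}.

\section{Comparison Table}\label{sec:table}

Table~\ref{tab:compare} lists bounds on the number of iterations needed to solve \eqref{eq:iop} exactly.

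\begin{table}[ht]
\caption{Iterations until $\lsub=0$. In the first three rows, the product of the Lipschitz constant and $\operatorname{diam}\Theta$ is normalized to $1$, and $\gamma\le1/2$.}\label{tab:compare}
\centering\small
\begin{tabular}{llcc}
\toprule
Method & Iterations & Needs & Depends on\\
 & & uniqueness & numerical data\\
\midrule
Subgradient descent \cite{Kit24} & $O(\gamma^{-2})$ & yes & yes\\
Online Newton step \cite{Kit26b} & $O((d/\gamma)\log(1/\gamma))$ & yes & yes\\
Center of gravity, via \cite{Kit24} & $O(d\log(1/\gamma))$ & yes & yes\\
Ellipsoid method \cite{GLS88} & poly(encoding length) & no & yes\\
Exact oracle LP \cite{DVZ} & $O(d^2\log(d/\delta))$ & no & yes\\
Vertex generation \cite{Wan09} & $O(2^\nu)$ & no & no\\
\midrule
Theorem~\ref{thm:main} & $O(dp\nu/\log d)$ & no & no\\
Any method (Theorem~\ref{thm:lower}) & $\Omega(dp\nu/\log d)$ & & \\
\bottomrule
\end{tabular}
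\end{table}

\section{Proof Overview / Intuition}\label{sec:overview}

Suppose first that there were only finitely many candidate forward problems. Collect the linear pieces shared by many candidates and minimize their maximum $\ell_P$. By Helly's theorem, $d+1$ pieces certify the minimizer. We query one weight for each of these pieces, and then the minimizer. If the values are as predicted, we have found the minimizer for every candidate that has these pieces. Otherwise many candidates are refuted. The number of rounds is thus logarithmic in the number of candidates.

With real coefficients there is a continuum of candidates, and volume is of no use, since one exact answer can confine them to a null set. However, ``this vector is one of the pieces'' is a polynomial equation in the coefficients, once the list of feasible bases is fixed. We therefore measure a set of candidates by the dimension of the space of polynomials of bounded degree on it. For a large enough degree, this dimension is nearly additive under splitting by such equations, and counting points in an interpolation set approximates it. The degree must be exponential in $\nu$, but the logarithm of the dimension is still only $O(p\nu)$.

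For the lower bound, we hide the weight at the end of a chain of nested simplices. Each step of the chain goes to one of $d$ corners, which takes about $d$ queries to find and about $\log d$ bits to describe. An MILP with $\nu$ variables can decode about $\nu$ bits from any one of its $p$ coefficients. It can therefore describe a chain of about $p\nu/\log d$ steps.

\section{Technical Lemmas}\label{sec:lemmas}

\subsection{A minimum-attainment theorem for algebraic families}

A run with queries $\theta^1,\dots,\theta^T$ and answers $g^1,\dots,g^T$ is \emph{admissible} for $G$ if
\begin{equation}\label{eq:adm}
 (\theta^t)^\top g^t=\ell_G(\theta^t)\quad(t\le T),\qquad
 (\theta^{t+1})^\top g^t\le\ell_G(\theta^{t+1})\quad(t<T).
\end{equation}
This holds in particular if each $g^t$ maximizes $(\theta^t)^\top g$ over $\Conv G$.

\begin{theorem}\label{thm:general}
For every $(M,K,D,r)$-family there is an integer
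\[
 T_0=O\Bigl(\frac d{\log d}\bigl(\log M+r\log(dKD)\bigr)\Bigr)
\]
such that, for every $\omega^*\in\Omega$, every run of Algorithm~\ref{alg:main} of length $T_0$ that is admissible for $G(\omega^*)$ queries $\theta_{G(\omega^*)}$.
\end{theorem}

The proof is in \S\ref{sec:general}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $d\le\min(p,\nu)$, Theorem~\ref{thm:general} gives $T_0=O(dp\nu/\log d)$ for both families of Proposition~\ref{prop:milp}. We run Algorithm~\ref{alg:main} for that many iterations with the first family, and then afresh with the second. Both runs receive the answers $g(\theta^t)$. Let $G$ and $Z$ be as in Proposition~\ref{prop:milp}.

(A) The vector $g(\theta)$ maximizes $\theta^\top g$ over $\Conv Z=\Conv G$. Hence the first run is admissible for $G$, and it queries $\theta_G$.

(B) By Assumption~\ref{as:unique}, we have $\theta^{*\top}\sum_n(a^n-a^{(n)})<0$ for all $a^n\in F^{(n)}$, unless $a^n=a^{(n)}$ for every $n$. Consequently $g(\theta)=0$ implies $\lplf(\theta)=0$, and $\theta^{*\top}g<0$ for all $g\in\widetilde G:=G\setminus\{0\}$. If $\widetilde G$ is empty, then every answer is $0$ and we are done. Otherwise $\min_\Theta\ell_{\widetilde G}<0$.

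Suppose that every answer in the second run is nonzero. Each $g(\theta^t)$ is a convex combination of elements of $G$ that attain $\ell_G(\theta^t)$, and at least one of these is nonzero. Thus $\ell_{\widetilde G}(\theta^t)=\ell_G(\theta^t)\ge0$ throughout the run. The run is admissible for $G$, and \eqref{eq:adm} involves the function only at queried points, so it is also admissible for $\widetilde G$. By Theorem~\ref{thm:general} it queries a minimizer of $\ell_{\widetilde G}$, where this function is negative. This is a contradiction.
\end{proof}

\section{Proofs of the Technical Lemmas}

\subsection{Proof of Proposition~\ref{prop:milp}}\label{sec:milp}

We use Warren's theorem \cite{War68} in the form given in \cite{GJ95}: if $k\ge r$, then $k$ real polynomials of degree at most $D$ in $r$ variables take at most $(8eDk/r)^r$ sign vectors in $\{-,0,+\}^k$. Repeating polynomials if necessary, we get the bound $(8eDk)^r$ for every $k\ge1$.

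\begin{proof}
Combine the $N$ systems into one system $Ay+A'z\le b$ with $n_y$ real variables, $n_z$ binary variables and $n_c$ rows. Order $y$ so that the $N$ feature blocks come first. Let $Ey$ be the average of these blocks, and put $\bar a=\frac1N\sum_na^{(n)}$. Then $Z$ is the set of all $Ey-\bar a$ with $(y,z)$ feasible.

A \emph{layout} specifies $n_y,n_z,n_c$ and at most $p$ positions in $(A,A',b)$ that may be nonzero. There are at most $(\nu+1)^3(\nu^2+1)^p$ layouts. For a fixed layout, let $w\in\R^{p+d}$ list the entries in these positions and the coordinates of $\bar a$, with unused coordinates if necessary.

A \emph{basis} is a pair $(z,I)$, where $z\in\{0,1\}^{n_z}$ and $I$ is a set of $n_y$ rows. There are at most $2^{n_z+n_c}\le2^\nu$ bases. For each basis define
\[
 q=\det A_I,\qquad \hat y=\operatorname{adj}(A_I)(b_I-A_I'z),\qquad u=E\hat y-q\bar a .
\]
The basis is \emph{feasible} if $q\ne0$ and $(\hat y/q,z)$ satisfies the system. Let $G$ be the set of vectors $u/q$ over all feasible bases. Then $G\subset Z$. For each $z$, the feasible vectors $y$ form a polytope whose vertices come from feasible bases. Hence $\Conv G=\Conv Z$.

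Whether a basis is feasible, and whether $u=0$, is determined by the signs of $q$, of the components of $u$, and of the components of $q(b-A'z)-A\hat y$. Over all bases these are at most $(\nu+1)2^\nu$ polynomials in $w$, of degree at most $n_y+1\le\nu$. They take at most
\[
 \bigl(8e\nu(\nu+1)2^\nu\bigr)^{p+d}=2^{O(p\nu)}
\]
sign vectors. Let a type be a layout together with one of its sign vectors. In the first family, the pairs of a type are the $(u,q)$ of its feasible bases. In the second, we keep only those with $u\ne0$. Types with no pairs are omitted. These families have the required properties.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:committee}}\label{sec:committee}

Let $\mathcal P_k$ be the space of functions on $\Omega$ that are given, on each type, by a polynomial of degree at most $k$ in $w$. For $S\subset\Omega$, let $h_k(S)$ be the dimension of the restriction $\mathcal P_k|_S$. This Hilbert function is nondecreasing in $k$ and subadditive under unions of sets. For nonempty $S$,
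\begin{equation}\label{eq:hbound}
 1\le h_k(S)\le M\binom{k+r}r .
\end{equation}
The next two lemmas are standard in substance. We prove them in the form we need.

\begin{lemma}\label{lem:growth}
For integers $k\ge1$ and $k'\ge0$, we have $h_{k+k'}(S)\le(1+k'/k)^r\,h_k(S)$.
\end{lemma}

\begin{proof}
Both sides are sums over the types, so we may assume that there is one type. Order the monomials by degree and then lexicographically. Call a monomial \emph{standard} if, on $S$, it is not a linear combination of earlier monomials. Then $h_k(S)$ is the number of standard monomials of degree at most $k$. Multiplication by a variable preserves the order, so every divisor of a standard monomial is standard.

Let $\mathcal N_k$ be the set of $\beta=(\beta_0,\dots,\beta_r)\in\mathbb Z_{\ge0}^{r+1}$ with sum $k$ such that $w_1^{\beta_1}\cdots w_r^{\beta_r}$ is standard. Decreasing a positive coordinate of $\beta\in\mathcal N_k$ by one gives an element of $\mathcal N_{k-1}$. Hence
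\[
 k\,h_k(S)=\sum_{\beta\in\mathcal N_k}\sum_{i=0}^r\beta_i
 \le\sum_{\beta\in\mathcal N_{k-1}}\sum_{i=0}^r(\beta_i+1)=(k+r)\,h_{k-1}(S).
\]
Thus $h_k(S)/\binom{k+r}r$ is nonincreasing in $k$. It follows that
\[
 h_{k+k'}(S)\le h_k(S)\prod_{i=1}^r\frac{k+k'+i}{k+i}\le(1+k'/k)^r\,h_k(S).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:split}
If $S'\subset S$ is simple, then $h_k(S')+h_k(S\setminus S')\le h_{k+2KDm}(S)$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Each test holds exactly on the zero set of some $\varphi\in\mathcal P_{2KD}$. For the two forms of test, take $\varphi(j,w)$ to be
\[
 \prod_i\|u_{ji}(w)-q_{ji}(w)g\|^2
 \qquad\text{and}\qquad
 \prod_i\bigl(\theta^\top u_{ji}(w)-v\,q_{ji}(w)\bigr),
\]
respectively. Let $S_0=\{\omega\in S:\varphi(\omega)=0\}$. Restriction from $\mathcal P_{k+2KD}|_S$ to $\mathcal P_{k+2KD}|_{S_0}$ is surjective. Its kernel contains $(\varphi\mathcal P_k)|_S$, which has dimension $h_k(S\setminus S_0)$. Therefore
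\[
 h_k(S_0)+h_k(S\setminus S_0)\le h_{k+2KD}(S).
\]
This holds for every set $S$ and every $k$. Apply it to the tests defining $S'$, one after another. If $S_1,S_2,\dots$ are the classes into which their joint outcomes divide $S$, we obtain $\sum_ih_k(S_i)\le h_{k+2KDm}(S)$. Both $S'$ and $S\setminus S'$ are unions of classes, so subadditivity finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:committee}]
Put $k'=2KDm$, $k=r\lceil4k'/\alpha\rceil$ and $h=h_k$.

(A) By \eqref{eq:hbound}, $h(\Omega)\le M(e(1+k/r))^r\le M(dKD)^{O(r)}$.

(B) The evaluations at points of $S$ span the dual of $\mathcal P_k|_S$. Choose $C\subset S$ whose evaluations form a basis. Then $|C|=h(S)$, and $h(S\setminus S')\ge|C\setminus S'|$ for every $S'$. Lemma~\ref{lem:growth} gives $h_{k+k'}(S)\le e^{\alpha/4}|C|\le(1+\alpha/2)|C|$. For simple $S'$, Lemma~\ref{lem:split} now gives
\[
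 h(S')\le(1+\tfrac\alpha2)|C|-|C\setminus S'|=|C\cap S'|+\tfrac\alpha2|C|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{sec:general}

\begin{proof}[Proof of Lemma~\ref{lem:helly}]
Order pairs of real numbers lexicographically, and put $\Lambda_G(\theta)=(\ell_G(\theta),\|\theta-\theta^0\|)$. Then $\theta_G$ is the unique minimizer of $\Lambda_G$ on $\Theta$. For each exposed $g$, the set
\[
 H_g=\bigl\{\theta\in\Theta:(\theta^\top g,\|\theta-\theta^0\|)<\Lambda_P(\theta_P)\bigr\}
\]
is convex. The maximum of $\theta^\top g$ over the exposed vectors equals $\ell_P(\theta)$ at generic points, and hence on all of $\Theta$ by continuity. A point common to all $H_g$ would therefore satisfy $\Lambda_P(\theta)<\Lambda_P(\theta_P)$, which is impossible. By Helly's theorem, $\bigcap_{g\in B}H_g=\emptyset$ for a set $B$ of at most $d+1$ exposed vectors. For $G$ as in the statement and every $\theta\in\Theta$, we get $\Lambda_G(\theta)\ge\Lambda_P(\theta_P)\ge\Lambda_G(\theta_P)$.
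\end{proof}

A \emph{round} is one pass through the loop of Algorithm~\ref{alg:main}. It is \emph{short} if it takes one of the first two branches, and \emph{long} otherwise. A short round makes one query, and a long round makes at most $d+3$.

\begin{lemma}\label{lem:round}
Suppose that a round of an admissible run replaces $S$ by $S'$. Then $h(S')\le(1-\alpha/2)h(S)$ if the round is short, and $h(S')\le d^{-1/2}h(S)$ if it is long.
\end{lemma}

\begin{proof}
Membership in $S'$ is determined by the tests ``$g\in G(\omega)$'' for $g\in P$ and by one further test for each query. So $S'$ is simple. Call the elements of $C\cap S'$ \emph{survivors}, and say that $\omega$ \emph{contains} $g$ if $g\in G(\omega)$. Since $3\alpha/2\le d^{-1/2}$, by Proposition~\ref{prop:committee}(B) it suffices to show that a short round leaves at most $(1-\alpha)|C|$ survivors and a long round at most $\alpha|C|$.

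For a generic query $\theta$ with value $v$, line~\ref{line:filter} has the following effects.
\begin{itemize}
\item[(a)] If $v>\theta^\top g$ for all $g\in P$, there are at most $\alpha|C|$ survivors. Indeed, every survivor contains a vector with value $v$ at $\theta$. By genericity this is the same vector for all survivors, and it is not in $P$.
\item[(b)] If $\theta=\theta[g]$ and $v=\theta^\top g$, then every survivor contains $g$, again by genericity.
\item[(c)] If $\theta=\theta[g]$ and $v<\theta^\top g$, then no survivor contains $g$.
\end{itemize}
One of these three cases applies to every query $\theta[g]$.

Consider a short round. If $P=\emptyset$, then (a) applies, and $\alpha\le1-\alpha$. Otherwise the frequency of $g$ lies in $(\alpha,1-\alpha]$, so each of (a), (b) and (c) leaves at most $(1-\alpha)|C|$ survivors.

In a long round, every $g\in B$ has frequency greater than $1-\alpha$. If (a) or (c) applies to some $\theta[g]$ with $g\in B$, there are at most $\alpha|C|$ survivors. Otherwise every survivor contains all of $B$, by (b). In that case, if line~\ref{line:solved} is executed, there are no survivors. If it is not, then $\theta'$ is queried immediately after $\theta_P$. By \eqref{eq:adm} its value is at least $\theta'^\top\hat g>\ell_P(\theta')$, so (a) applies.
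\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\kappa=(\log d)/(5d)$. For $d\ge2$,
\[
 \frac\alpha2=\frac1{4\sqrt d}\ge\kappa
 \qquad\text{and}\qquad
 \frac{\log d}2\ge(d+3)\kappa .
\]
By Lemma~\ref{lem:round}, a round that ends at iteration $t$ therefore leaves $h(S)\le e^{-\kappa t}h(\Omega)$. As long as $\omega^*\in S$ we have $h(S)\ge1$, so every round that keeps $\omega^*$ ends by iteration $\kappa^{-1}\log h(\Omega)$. Hence $\omega^*$ is deleted in a round that ends by iteration
\[
 T_0=\lceil\kappa^{-1}\log h(\Omega)\rceil+d+3 .
\]
By Proposition~\ref{prop:committee}(A), this number has the stated order.

The value of each query $\theta$ is $\ell_{G(\omega^*)}(\theta)$, so line~\ref{line:filter} never deletes $\omega^*$. It is thus deleted in line~\ref{line:solved}. In that round $B\subset G(\omega^*)$ and $\ell_{G(\omega^*)}(\theta_P)\le\ell_P(\theta_P)$. By Lemma~\ref{lem:helly}, the queried point $\theta_P$ equals $\theta_{G(\omega^*)}$.
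\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{The instances}

Let $J$ and $R$ be positive integers, and put $L=dJR$ and $\varepsilon=1/(2d)$. Let $\sigma=(\sigma_0,\dots,\sigma_{L-1})$ be a concatenation of $JR$ permutations of $\{1,\dots,d\}$. Define
\begin{align*}
 \zeta^l&=(1-\varepsilon)\sum_{k<l}\varepsilon^ke_{\sigma_k}&&(0\le l\le L),\\
 g_{l,i}&=\varepsilon^l\bigl(e_i-(\zeta^{l+1}_i+\varepsilon^{l+1})\one\bigr)&&(0\le l<L,\ 1\le i\le d).
\end{align*}
We call $l$ the \emph{level}. The coordinates of $\zeta^l$ are nondecreasing in $l$ and sum to $1-\varepsilon^l$.

The instance has the feasible region $F_\sigma=\{0\}\cup\{g_{l,i}\}_{l,i}$, the identity as feature map, and the observation $a^{(1)}=0$. The solver returns the first maximizer, where the $g_{l,i}$ are ordered lexicographically by $(l,i)$ and $0$ comes last. For $\theta\in\Delta^{d-1}$,
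\begin{equation}\label{eq:piece}
 \theta^\top g_{l,i}=\varepsilon^l(\theta_i-\zeta_i^{l+1}-\varepsilon^{l+1}).
\end{equation}
Let $\theta^*=\zeta^L+\varepsilon^L\one/d\in\Delta^{d-1}$. The $d\ge2$ coordinates of $\theta^*-\zeta^{l+1}$ are positive and sum to $\varepsilon^{l+1}$. Hence $\theta^{*\top}g_{l,i}<0$ for all $l,i$, and Assumption~\ref{as:unique} holds.

\subsection{The number of iterations}

For $\theta\in\Delta^{d-1}$, let $i_l(\theta)$ be the smallest index $i$ that maximizes $\theta_i-\zeta_i^l$. It depends only on $\theta$ and $\sigma_0,\dots,\sigma_{l-1}$.

\begin{lemma}\label{lem:hide}
If $i_l(\theta)\ne\sigma_l$, then $\lsub(\theta)>0$, and $g(\theta)$ is determined by $\theta$ and $\sigma_0,\dots,\sigma_{l-1}$.
\end{lemma}

\begin{proof}
Put $i=i_l(\theta)$ and $\rho=\theta_i-\zeta_i^l$. The coordinates of $\theta-\zeta^l$ sum to $\varepsilon^l$, so $\rho\ge\varepsilon^l/d=2\varepsilon^{l+1}$. Since $i\ne\sigma_l$, we have $\zeta_i^{l+1}=\zeta_i^l$, and \eqref{eq:piece} gives
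\[
 \theta^\top g_{l,i}=\varepsilon^l(\rho-\varepsilon^{l+1})\ge\varepsilon^l\rho/2>0 .
\]
Every $i'$ satisfies $\theta^\top g_{l,i'}\le\theta^\top g_{l,i}$, strictly if $i'<i$. For $k>l$ we have $\theta^\top g_{k,i'}\le\varepsilon^k\rho\le\varepsilon^l\rho/4$. So the solver returns the first maximizer among the vectors of levels below $l$ together with $g_{l,i}=\varepsilon^l(e_i-(\zeta^l_i+\varepsilon^{l+1})\one)$. This list is determined by $\theta$ and $\sigma_0,\dots,\sigma_{l-1}$.
\end{proof}

\begin{proposition}\label{prop:guess}
For every gradient-based method, possibly randomized, there is a $\sigma$ for which the expected number of iterations until $\lsub=0$ is at least $JRd(d-1)/4$.
\end{proposition}

\begin{proof}
Draw the permutations independently and uniformly. Consider a player who must guess $\sigma_0,\sigma_1,\dots$ in order, is told only whether each guess is right, and advances to the next level after a right guess. Given the history on arrival at level $l$, the symbol $\sigma_l$ is uniform on $u=d-(l\bmod d)$ values. The expected number of wrong guesses at this level is thus at least $(u-1)/2$. Summing over the levels gives at least $JRd(d-1)/4$ expected wrong guesses. (A player who never finishes makes infinitely many.)

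A method yields a player as follows. When the method queries $\theta$ and the current level is $l$, guess $i_l(\theta)$. After a right guess, continue at the next level with the same $\theta$. After a wrong guess, compute $g(\theta)$ by Lemma~\ref{lem:hide}, pass it to the method, and take the next query. The $t$-th wrong guess then shows that $\lsub(\theta^t)>0$. So the number of iterations until $\lsub=0$ is at least the number of wrong guesses. The bound holds on average over $\sigma$, and hence for some $\sigma$.
\end{proof}

\subsection{A small MILP description}

\begin{proposition}\label{prop:encode}
Let $\beta=\lceil\log_2d\rceil$. There is an absolute constant $c\ge1$ such that every $F_\sigma$ has a description with rational coefficients and size
\[
 \bigl(c(\sqrt{dJ}+R\beta+d),\ c(dJ+R\beta)\bigr).
\]
\end{proposition}

\begin{proof}
Divide the levels into $J$ segments of length $Rd$. Consider a segment starting at level $l_0$ and an index $i$. For $0\le k<R$, let $\pi_k\in\{0,\dots,d-1\}$ be defined by $\sigma_{l_0+kd+\pi_k}=i$. The \emph{record} of $(l_0,i)$ consists of the five numbers
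\[
 i,\qquad\lambda=\varepsilon^{l_0},\qquad\lambda'=\varepsilon^{2l_0},\qquad
 \mu=\varepsilon^{l_0}\zeta_i^{l_0},\qquad\Pi=\sum_{k<R}2^{\beta k}\pi_k .
\]
For $0\le\tau<Rd$, let $\chi_k=1$ if $kd+\pi_k\le\tau$ and $\chi_k=0$ otherwise. The definitions give $g_{l_0+\tau,i}=\xi e_i-\xi'\one$, where
\begin{equation}\label{eq:decode}
 \xi=\varepsilon^\tau\lambda,\qquad
 \xi'=\varepsilon^\tau\Bigl(\mu+(1-\varepsilon)\sum_{k<R}\varepsilon^{kd}\chi_k\varepsilon^{\pi_k}\lambda'+\varepsilon^{\tau+1}\lambda'\Bigr).
\end{equation}

We build a system that selects a record and a value of $\tau$ and evaluates \eqref{eq:decode}. Each real variable is confined to a bounded interval containing all its intended values. A linear equation or inequality can then be made conditional on the value of one binary variable, using at most two inequalities with a large constant. In particular, multiplying a real variable by a binary variable $z$, or by $a^z$ for a constant $a>0$, costs $O(1)$ variables, inequalities and nonzero coefficients. Multiplying by $\varepsilon^\pi$, where $\pi$ is given by $b$ binary digits, costs $O(b)$.

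\emph{Step 1: select a record.} Place the $dJ$ records in a square array of side $\lceil\sqrt{dJ}\rceil$, and fill unused cells with copies. Introduce a binary variable for each row and each column, and require that exactly one row and one column be selected. Introduce a real variable for each of the five fields. For each row and field, impose the following equation conditionally on that row being selected: the field variable equals the sum, over the columns, of the stored number times the column variable. This takes $O(\sqrt{dJ})$ variables and inequalities and $O(dJ)$ nonzero coefficients.

\emph{Step 2: extract the positions.} Introduce $R\beta$ binary variables and one equation stating that they are the binary digits of $\Pi$. Since $\pi_k<2^\beta$, consecutive groups of $\beta$ digits are forced to be the digits of $\pi_0,\dots,\pi_{R-1}$.

\emph{Step 3: select a level.} Introduce $\lceil\log_2(Rd)\rceil=O(R\beta)$ binary digits and a real variable $\tau\le Rd-1$ equal to their value. Introduce binary variables $\chi_k$. Require $kd+\pi_k\le\tau$ if $\chi_k=1$, and $kd+\pi_k\ge\tau+1$ if $\chi_k=0$.

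\emph{Step 4: evaluate \eqref{eq:decode}.} Each of the $R$ products $\chi_k\varepsilon^{\pi_k}\lambda'$ costs $O(\beta)$. What remains is one linear equation with $O(R)$ terms and three multiplications by $\varepsilon^\tau$. Steps 2--4 together take $O(R\beta)$ variables, inequalities and nonzero coefficients.

\emph{Step 5: output.} Introduce binary variables $z_0,z_1,\dots,z_d$ with $\sum_{j=1}^dz_j=1$ and $\sum_{j=1}^djz_j=i$. Set the $j$-th feature equal to $z_0(\xi z_j-\xi')$. This costs $O(d)$.

Every choice of a cell, of $\tau$ and of $z_0$ extends to exactly one solution, and there are no other solutions. The feature vector is $g_{l_0+\tau,i}$ if $z_0=1$ and $0$ if $z_0=0$. So the system describes $F_\sigma$ and has the stated size.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\eta=(3c)^{-2}$, $c_2=1/\eta$, $J=\lfloor\eta p/d\rfloor$ and $R=\lfloor\eta\nu/\beta\rfloor$. Since $\eta p\ge\eta\nu\ge d\ge\beta$, both $J$ and $R$ are positive. From $\nu\le p\le\nu^2$ we get
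\[
 c(\sqrt{dJ}+R\beta+d)\le3c\sqrt\eta\,\nu=\nu,\qquad c(dJ+R\beta)\le2c\eta p\le p .
\]
By Proposition~\ref{prop:encode}, every $F_\sigma$ has size $(\nu,p)$. Proposition~\ref{prop:guess} gives the lower bound
\[
 \frac{JRd(d-1)}4\ge\frac{\eta p}{2d}\cdot\frac{\eta\nu}{2\beta}\cdot\frac{d^2}8=\frac{\eta^2}{32}\cdot\frac{dp\nu}{\lceil\log_2d\rceil}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:samples}}\label{sec:samples}

Step 1 below applies Theorem~\ref{thm:general}. Steps 2 and 3 are Clarkson's argument \cite{Cla95}, included for completeness.

\begin{proof}
Let $\Theta_n$ be the compact convex set of weights in $\Theta$ under which $x^{(n)}$ is optimal. For a list $I$ of samples, let $\theta(I)$ be the point of $\Theta\cap\bigcap_{n\in I}\Theta_n$ nearest to $\theta^0$. Put $k=6d^2$.

\emph{Step 1: lists of length $k$.} Apply Proposition~\ref{prop:milp} to each sample $n\in I$ separately, obtaining sets $G_n$. Taking tuples of types and of parameter vectors shows that $G=\bigcup_{n\in I}G_n$ is represented by a $(2^{O(kp_0\nu_0)},k2^{\nu_0},\nu_0,k(p_0+d))$-family. The function $\ell_G$ is the largest of the individual suboptimality losses. Its minimum is $0$, so $\theta_G=\theta(I)$. An admissible answer at $\theta$ is the vector $a^*(\theta,s^{(n)})-a^{(n)}$, $n\in I$, of largest value. By Theorem~\ref{thm:general}, $\theta(I)$ is queried within $O(d^3p_0\nu_0/\log d)$ iterations. We recognize it as the query of value $0$ nearest to $\theta^0$.

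\emph{Step 2: small determining sets.} Every list $I$ has a sublist $I'$ of at most $d$ entries with $\theta(I')=\theta(I)$. To see this, apply Helly's theorem to the sets $\Theta_n$, $n\in I$, together with $\{\theta\in\Theta:\|\theta-\theta^0\|<\|\theta(I)-\theta^0\|\}$. At most $d+1$ of these sets have empty intersection. The last set must be among them, since the others have a common point. Uniqueness of the nearest point gives the claim. Fix such a sublist $I^*$ for the list of all $N$ samples.

\emph{Step 3: reweighting.} Give each sample mass $1$ and repeat the following trial. Draw a list $I$ of $k$ independent samples with probabilities proportional to their masses, and compute $\theta(I)$ by Step 1. Solve all $N$ forward problems to find $V=\{n:\theta(I)\notin\Theta_n\}$. If $V=\emptyset$, return $\theta(I)$, which is then the desired solution. Otherwise, if $V$ has at most a $1/(3d)$ fraction of the total mass, double the masses in $V$.

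By Step 2, a list of $k+1$ draws has at most $d$ positions whose removal changes the nearest point. By symmetry, the expected fraction of mass in $V$ is at most $d/(k+1)<1/(6d)$. So each trial returns or doubles with probability at least $1/2$, by Markov's inequality.

If $V\cap I^*=\emptyset$, then $\theta(I)$ is feasible for $I^*$ and is no farther from $\theta^0$ than $\theta(I^*)$. Then $\theta(I)=\theta(I^*)$ and $V=\emptyset$. Hence every doubling affects an element of $I^*$. After $j\ge1$ doublings the total mass lies between $2^{j/d}$ and $Ne^{j/(3d)}$, which gives $j\le3d\log N$. The expected number of trials is therefore $O(d\log(2N))$, and the theorem follows from Step 1.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the worst-case number of iterations that gradient-based methods need to solve the DDIOP for MILPs exactly. In the range of Theorem~\ref{thm:lower}, it is of order $dp\nu/\log d$. The upper bound does not depend on a margin or on the magnitudes of the coefficients, and it holds with ties and with noisy data.

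Two questions remain. The first is the cost of the updates. When the feasible features are listed explicitly, \eqref{eq:iop} is an arbitrary system of homogeneous linear inequalities on $\Theta$. Asking for an arithmetic operation count polynomial in the size alone therefore leads to Smale's ninth problem \cite{Sma98}. A more modest goal is to keep our iteration bound with updates that take time polynomial in the encoding length. The second question is the optimal dependence on $d$ and $N$ when individual samples can be queried, since we have no lower bound matching Theorem~\ref{thm:samples}.

\end{document}
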